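Claude

*Autonomous unpublished manuscript*

*Mathematics*

# On the Limit Law of the Integrated Squared Error of the Wolverton–Wagner Estimate: a Short Proof

**ABSTRACT.** A short, self-contained proof is given of the Nadaraya–Babilua theorems on asymptotic normality of the weighted integrated squared error of the Wolverton–Wagner density estimate. The kernel, density and weight are bounded and nonnegative, the weight is not almost surely zero at an observation, and the bandwidths satisfy regular growth conditions. Smoothness and further bandwidth restrictions enter only through the bias. The proof rests on one variance inequality for quadratic forms and quotes no central limit theorem.

**Key words:** recursive density estimate, integrated squared error, quadratic form, asymptotic normality.

**1.** Consider independent observations $X_1,X_2,\dots$ in $\mathbb R^p$ with a common density $f$. Given a kernel $K$ and positive numbers $a_k\to\infty$, put $K_k(x)=a_k^pK(a_kx)$. The estimate of Rosenblatt [1] and Parzen [2] smooths all $n$ observations with $K_n$. In the recursive estimate of Wolverton and Wagner [3], each observation keeps its own kernel:
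$$f_n(x)=\frac1n\sum_{k=1}^nK_k(x-X_k).$$

For the Rosenblatt–Parzen estimate, asymptotic normality of the integrated squared error goes back to Bickel and Rosenblatt [4] and Rosenblatt [5]. The standard proof is due to Hall [6] and uses the martingale central limit theorem. The recursive estimate was treated by Nadaraya [7]. Nadaraya and Babilua [8] then stated, without printed proofs, limit theorems that allow a non-integrable weight and more general $a_k$.

Our purpose is to prove these theorems by a simpler argument. Theorem 1 below contains the main result of [8], which is Theorem 2 there, and Theorem 2 below contains all three parts of Theorem 3 of [8].

The idea is the following. When one vector is added to a sum $S$ of independent vectors, the cross term in the new squared norm is linear in $S$. Its square and its conditional variance are therefore nonnegative quadratic forms in $S$, and a single inequality (Lemma 1) controls both.

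**2.** We write $A=a_n^p$ and $\gamma_s(n)=n^{-1}\sum_{k=1}^na_k^{ps}$. The letters $c,C$ denote positive constants that do not depend on $n$ or $k$. The following conditions are assumed throughout.

$1^0$. The kernel $K$ is a bounded even probability density.

$2^0$. The density $f$ is bounded, the weight $r\ge0$ is bounded and measurable, and $\int f^2r^2\,dx>0$.

$3^0$. $a_n\to\infty$, $A/n\to0$, $\gamma_1(n)\ge cA$ and $\gamma_2(n)\le CA^2$.

The condition $\int f^2r^2\,dx>0$ is tacit in [8] and cannot be omitted (Remark 1). Everything else follows from the hypotheses of [8], where $\gamma_s(n)/A^s$, $s=1,2$, have positive finite limits.

*Notation.* Let $\|\cdot\|_\nu$ be the norm of $L_\nu(dx)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of the real Hilbert space $H=L_2(r(x)\,dx)$. Put
$$\alpha_k(x)=K_k(x-X_k)-(K_k*f)(x),\qquad L_n=n\|f_n-Ef_n\|^2=\frac1n\Big\|\sum_{k=1}^n\alpha_k\Big\|^2,$$
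$$K_0=K*K,\qquad G_n(z)=\frac1n\sum_{k=1}^na_k^pK_0(a_kz),$$
$$b_n^2=\frac4{n^2}\sum_{j<k\le n}E\langle\alpha_j,\alpha_k\rangle^2,\qquad d_n^2=2\iint f^2(x)G_n^2(x-y)r(x)r(y)\,dx\,dy.$$
The quantities $L_n$, $b_n$, $d_n$ are those of [8].

In the first two lemmas, $\xi_1,\dots,\xi_n$ are arbitrary independent centred random elements of $H$ such that
$$\|\xi_k\|\le1,\qquad E\langle\xi_k,h\rangle^2\le\frac{\|h\|^2}{n}\quad\text{for all }h\in H.\tag{1}$$
Their partial sums are $S_m=\xi_1+\dots+\xi_m$, with $S_0=0$.

**Lemma 1.** *If $q$ is a quadratic form with $0\le q(h)\le\lambda\|h\|^2$, then for every $m\le n$*
$$\operatorname{Var}q(S_m)\le3\lambda\,Eq(S_m).$$

**Proof.** Write $q(h)=\langle Qh,h\rangle$ with $Q$ self-adjoint. Since $0\le Q\le\lambda I$, we have $\|Qh\|^2\le\lambda q(h)$. With all indices at most $m$,
$$q(S_m)=\sum_jq(\xi_j)+2\sum_{j<k}\langle Q\xi_j,\xi_k\rangle .$$
Any two distinct terms are uncorrelated: either they are independent, or one is linear in a centred vector absent from the other. By (1), $q(\xi_j)\le\lambda$ and $E\langle Q\xi_j,\xi_k\rangle^2\le\lambda Eq(\xi_j)/n$ for $k\ne j$. Hence
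$$\operatorname{Var}q(S_m)\le\sum_jEq(\xi_j)^2+2\sum_{j\ne k}E\langle Q\xi_j,\xi_k\rangle^2\le3\lambda\sum_jEq(\xi_j)=3\lambda\,Eq(S_m).\qquad\square$$

**Lemma 2.** *Let $b^2=4\sum_{j<k}E\langle\xi_j,\xi_k\rangle^2>0$ and $\delta^2=\sum_kE\|\xi_k\|^4$. Then for all real $t$*
$$\Big|E\exp\Big(it\,\frac{\|S_n\|^2-E\|S_n\|^2}{b}\Big)-e^{-t^2/2}\Big|\le\frac{|t|\delta}{b}+\frac{2t^2}{b}+\frac{4|t|^3\delta}{b^2}.$$

**Proof.** With $D_k=2\langle S_{k-1},\xi_k\rangle$ we have
$$\|S_n\|^2-E\|S_n\|^2=\sum_kD_k+\sum_k\big(\|\xi_k\|^2-E\|\xi_k\|^2\big).$$
The last sum has mean zero and variance at most $\delta^2$, so dropping it changes the characteristic function by at most $|t|\delta/b$.

Let $E_k$ denote integration over $\xi_k$ alone, and put $V_k=E_kD_k^2$, $v_k=EV_k$. Then $E_kD_k=0$ and $\sum_kv_k=b^2$. We apply Lemma 1 twice.

First take $q(h)=4E\langle h,\xi_k\rangle^2$ and $\lambda=4/n$. Then $q(S_{k-1})=V_k$, so
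$$\sum_kE|V_k-v_k|\le\sum_k\sqrt{12v_k/n}\le4b.\tag{2}$$

Next take $q(h)=\langle h,g\rangle^2$ and $\lambda=\|g\|^2$, with $g\in H$ fixed. Since $Eq(S_{k-1})\le\|g\|^2$ by (1), we get $E\langle S_{k-1},g\rangle^4\le4\|g\|^4$. Conditioning on $\xi_k=g$ gives $ED_k^4\le64E\|\xi_k\|^4$, so
$$\sum_kE|D_k|^3\le\Big(\sum_kED_k^2\Big)^{1/2}\Big(\sum_kED_k^4\Big)^{1/2}\le8b\delta.\tag{3}$$

Now put $\tau=t/b$ and $\varphi_k=Ee^{i\tau(D_1+\dots+D_k)}$, $\varphi_0=1$. Taylor's formula gives
$$\big|E_ke^{i\tau D_k}-1+\tfrac12\tau^2V_k\big|\le\tfrac16|\tau|^3E_k|D_k|^3,\qquad \big|e^{-\tau^2v_k/2}-1+\tfrac12\tau^2v_k\big|\le\tfrac14|\tau|^3E|D_k|^3.$$
The second bound uses $|e^{-x^2/2}-1+x^2/2|\le\min(x^2/2,x^4/8)\le|x|^3/4$ and $v_k^{3/2}\le E|D_k|^3$. As $D_1,\dots,D_{k-1}$ do not involve $\xi_k$, it follows that
$$|\varphi_k-e^{-\tau^2v_k/2}\varphi_{k-1}|\le E\big|E_ke^{i\tau D_k}-e^{-\tau^2v_k/2}\big|\le\tfrac12\tau^2E|V_k-v_k|+\tfrac12|\tau|^3E|D_k|^3.$$
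The factors $e^{-\tau^2v_k/2}$ are at most $1$ and have product $e^{-t^2/2}$. Thus $|\varphi_n-e^{-t^2/2}|$ is at most the sum of these errors, which by (2) and (3) is at most $2t^2/b+4|t|^3\delta/b^2$. $\square$

It remains to find the size of the normalizing constants.

**Lemma 3.** *Under $1^0$–$3^0$, $d_n^2\ge cA$ for large $n$, and $b_n/d_n\to1$.*

**Proof.** We have
$$d_n^2=2\int G_n^2(z)w(z)\,dz,\qquad w(z)=\int f^2(x)r(x)r(x-z)\,dx.$$
The functions $w$ and $K_0$ are nonnegative and positive at the origin. They are continuous, being convolutions of an integrable function with a bounded one. So for some $\eta>0$ both are at least $\eta$ on the ball $|z|\le\eta$.

The indices with $a_k>Ra_n$ contribute at most $\gamma_2(n)/(R^pA)$ to $\gamma_1(n)$. By $3^0$ this is at most $\gamma_1(n)/2$ for a large constant $R$. Hence $G_n\ge\eta\gamma_1(n)/2\ge cA$ on the ball $|z|\le\eta/(Ra_n)$, whose volume is a constant multiple of $1/A$. This gives $d_n^2\ge cA$ for large $n$.

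For the second claim, let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ refer to $L_2(r(x)r(y)\,dx\,dy)$. Put
$$\Gamma_k(x,y)=E\alpha_k(x)\alpha_k(y),\qquad g_k(x,y)=f(x)a_k^pK_0(a_k(x-y)),$$
and let $\bar\Gamma$, $\bar g$ be their averages over $k\le n$. Then $d_n^2=2\|\bar g\|_*^2$. Since $\|K_k*f\|_2\le\|K_k\|_2=a_k^{p/2}\|K\|_2$, we have
$$\|\alpha_k\|^2\le Ca_k^p,\tag{4}$$
and so $\|\Gamma_k\|_*\le E\|\alpha_k\|^2\le Ca_k^p$. By Fubini's theorem, $E\langle\alpha_j,\alpha_k\rangle^2=\langle\Gamma_j,\Gamma_k\rangle_*$ for $j\ne k$. Therefore
$$b_n^2=2\|\bar\Gamma\|_*^2+O(\gamma_2(n)/n)=2\|\bar\Gamma\|_*^2+o(A),$$
and it suffices to show that $\|\bar\Gamma-\bar g\|_*^2=o(A)$. As $K$ is even,
$$(\Gamma_k-g_k)(x,y)=\int K_k(z)K_k(y-x+z)\,[f(x-z)-f(x)]\,dz-(K_k*f)(x)(K_k*f)(y).$$
Minkowski's inequality gives $\|\Gamma_k-g_k\|_*\le Ca_k^{p/2}\varepsilon_k$, where
$$\varepsilon_k=\int K(u)\,\|f(\cdot-u/a_k)-f\|_2\,du+a_k^{-p/2}\|f\|_2^2.$$
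By continuity of translation in $L_2$ and dominated convergence, $\varepsilon_k\to0$. Since $\gamma_1(n)\le\gamma_2(n)^{1/2}\le CA$, the Cauchy–Schwarz inequality yields
$$\|\bar\Gamma-\bar g\|_*^2\le C\gamma_1(n)\cdot\frac1n\sum_{k=1}^n\varepsilon_k^2=o(A).\qquad\square$$

**Theorem 1.** *Under $1^0$–$3^0$,*
$$b_n^{-1}(L_n-EL_n)\xrightarrow{d}N(0,1).$$

**Proof.** Put $M=\|f\|_\infty\|r\|_\infty$. For $h\in H$, the variable $\langle\alpha_k,h\rangle$ is $(K_k*(hr))(X_k)$ minus its mean. Since $\|K_k\|_1=1$,
$$E\langle\alpha_k,h\rangle^2\le\|f\|_\infty\|K_k*(hr)\|_2^2\le\|f\|_\infty\|hr\|_2^2\le M\|h\|^2.$$
Also, $a_n^p/n\to0$ implies $\max_{k\le n}a_k^p/n\to0$. Together with (4), this shows that the vectors $\xi_k=\alpha_k/\sqrt{Mn}$ satisfy (1) for large $n$.

For these vectors $\|S_n\|^2=L_n/M$ and $b=b_n/M$. Lemma 3 gives $b^2\ge cA\to\infty$, and (4) gives $\delta^2\le C\gamma_2(n)/n=o(A)$. So the bound of Lemma 2 tends to zero for every $t$. $\square$

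By Lemma 3 we may replace $b_n$ by $d_n$.

**Corollary 1.** *Under $1^0$–$3^0$, $d_n^{-1}(L_n-EL_n)\xrightarrow{d}N(0,1)$.*

**3.** To pass from $f_n-Ef_n$ to $f_n-f$ we need one more condition, also assumed in [8].

$4^0$. $\int|u|^2K(u)\,du<\infty$, and $f$ has bounded partial derivatives of the first and second orders.

*Notation.*
$$U_n=\frac nA\|f_n-f\|^2,\qquad B_n=Ef_n-f,\qquad\sigma_n^2=\frac{d_n^2}A,\qquad\rho_n=\frac1n\Big(\sum_{k=1}^na_k^{-2}\Big)^2,$$
$$\Theta_n^{(1)}=\frac nA\|B_n\|^2,\qquad\Theta_n^{(2)}=\frac1{nA}\sum_{k=1}^n\iint K_k^2(x-u)f(u)r(x)\,du\,dx.$$

**Lemma 4.** *Assume $1^0$, $2^0$, $4^0$, and let the second partial derivatives of $f$ lie in $L_\nu$, where $1\le\nu\le\infty$. Then for $J=K$ or $J=K^2$, and all $a>0$,*
$$\Big\|\int J(u)\,[f(\cdot-u/a)-f]\,du\Big\|_\nu\le Ca^{-2}.$$
*In particular, $n\|B_n\|_\nu^2\le C\rho_n$.*

**Proof.** The gradient of $f$ is Lipschitz, so for each $z$ and almost all $x$
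$$f(x-z)-f(x)+z\cdot\nabla f(x)=\int_0^1(1-s)\,z^{\mathsf T}f''(x-sz)\,z\,ds.$$
The right side has $L_\nu$-norm at most $C|z|^2$. Put $z=u/a$ and integrate against $J(u)$. The gradient term vanishes because $J$ is even. For the last claim, take $J=K$, $a=a_k$ and average over $k\le n$. $\square$

**Theorem 2.** *Assume $1^0$–$4^0$.*

a) *If $\rho_n=o(a_n^p)$, then*
$$a_n^{p/2}\sigma_n^{-1}\big(U_n-\Theta_n^{(1)}-\Theta_n^{(2)}\big)\xrightarrow{d}N(0,1).$$

b) *If the second partial derivatives of $f$ lie in $L_2$ and $\rho_n=o(a_n^{p/2})$, then*
$$a_n^{p/2}\sigma_n^{-1}\big(U_n-\Theta_n^{(2)}\big)\xrightarrow{d}N(0,1).$$

c) *If the second partial derivatives of $f$ lie in $L_1$ and, for some constant $\gamma_1$,*
$$\rho_n=o(a_n^{p/2}),\qquad\frac{\gamma_1(n)}{a_n^p}=\gamma_1+o(a_n^{-p/2}),\qquad\frac1n\sum_{k=1}^na_k^{p-2}=o(a_n^{p/2}),$$
*then*
$$a_n^{p/2}\sigma_n^{-1}(U_n-\Theta)\xrightarrow{d}N(0,1),\qquad\Theta=\gamma_1\int fr\,dx\int K^2\,du.$$

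**Proof.** We have $a_n^{p/2}\sigma_n^{-1}=A/d_n$ and $d_n\ge c\sqrt A$. Terms of order $o_P(\sqrt A)$ in $AU_n$ are therefore negligible.

a) Expanding the square gives
$$AU_n=L_n+2\sum_{k=1}^n\langle\alpha_k,B_n\rangle+A\Theta_n^{(1)}.$$
The summands in the middle are independent and centred. They are bounded by $C\|B_n\|_\infty$, because $\|\alpha_k\|_1\le2$. By Lemma 4 with $\nu=\infty$, their sum has variance at most $C\rho_n=o(A)$. Moreover, since $\|K_k*f\|_2\le\|f\|_2$,
$$EL_n=A\Theta_n^{(2)}-\frac1n\sum_{k=1}^n\|K_k*f\|^2=A\Theta_n^{(2)}+O(1).$$
Now apply Corollary 1.

b) Part a) applies, and Lemma 4 with $\nu=2$ gives $A\Theta_n^{(1)}\le C\rho_n=o(\sqrt A)$.

c) Bounded functions in $L_1$ lie in $L_2$, so part b) applies. By Lemma 4 with $J=K^2$ and $\nu=1$,
$$A\Theta_n^{(2)}=\frac1n\sum_{k=1}^na_k^p\iint K^2(u)f(x-u/a_k)r(x)\,du\,dx=\gamma_1(n)\int fr\,dx\int K^2\,du+O\Big(\frac1n\sum_{k=1}^na_k^{p-2}\Big).$$
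The right side equals $A\Theta+o(\sqrt A)$. $\square$

**Corollary 2.** *Theorems 1 and 2 hold for the Rosenblatt–Parzen estimate, with every $a_k$, $k\le n$, replaced by $a_n$ in the conditions and the notation. In this case $\sigma_n^2\to2\int f^2r^2\,dx\int K_0^2\,du$.*

**Proof.** The fact that $a_k$ does not depend on $n$ was used only to obtain $\max_{k\le n}a_k^p/n\to0$ and $n^{-1}\sum_{k\le n}\varepsilon_k^2\to0$. Both remain true. Finally, $\sigma_n^2=2\int K_0^2(u)w(u/a_n)\,du$, and $w$ is bounded and continuous. $\square$

**Remark 1.** Without $\int f^2r^2\,dx>0$, Theorem 1 can fail even when $b_n>0$. Take $p=1$, $f=\mathbf 1_{[0,1]}$, $r=\mathbf 1_{(-\infty,0)}$, $K=\frac12\mathbf 1_{[-1,1]}$ and $a_k=\lceil\sqrt k\,\rceil$. For $x,y<0$,
$$\Gamma_k(x,y)=\tfrac14a_k^2\big(\min(P_x,P_y)-P_xP_y\big)\ge0,\qquad P_x=\max(x+1/a_k,0).$$
Hence $EL_n\le1/4$. Also $\Gamma_k\ge(a_k-1)/8$ on $(-1/(2a_n),0)^2$ for $k\le n$, which gives $\liminf b_n>0$. So $(L_n-EL_n)/b_n$ is bounded below for large $n$ and cannot tend to $N(0,1)$.

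**Remark 2.** Several ingredients are borrowed. The decomposition into the martingale differences $D_k$ is the one used by Hall [6]. His paper and that of Peng and Schick [10], on quadratic forms in vectors of growing dimension, are the closest in method. The step-by-step comparison of characteristic functions is the classical device of Lindeberg and Lévy, and the orthogonality in Lemma 1 is that of Hoeffding's decomposition. Operator norm conditions appear in de Jong [9] and in Robins, Li, Tchetgen Tchetgen and van der Vaart [11].

The simplification lies in deriving both (2) and (3) from Lemma 1. The approach of [6] needs the martingale central limit theorem. It also needs estimates of the fourth moment of the kernel of a $U$-statistic and of a cyclic product of four such kernels, and in the recursive case all of these depend on several bandwidths. The other known routes use a fourth moment theorem [9], or a comparison with a Gaussian quadratic form whose law must then be analysed [12, 13].

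Here each conditional variance $V_k$ is controlled separately, so Taylor's formula suffices. No fourth-order kernel integral is computed, and Lemmas 1 and 2 use only the two bounds (1). The product form of $K$, the monotonicity of $K*K$ and the piecewise continuity of $f$ and $r$, all assumed in [8], are not needed.
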